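# Projection-Free Optimization with the Curvature of a Single Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Frank-Wolfe methods estimate curvature locally, but their guarantees depend on curvature over the whole feasible set or the whole trajectory. We show that the curvature at one point suffices. We give a projection-free method that, for every convex objective, uses $T$ subgradients and $T$ linear minimizations to reach error $O(\min_x\{f(x)-f^\star+L(x)D^2/T\})$. Here $D$ is the diameter of the feasible set, $x$ ranges over that set, and $L(x)$ is the curvature of $f$ measured from $x$. The objective may be nonsmooth elsewhere, and the only parameter of the method is $D$. Lower bounds explain why a new method is needed. Frank-Wolfe and its away-step, pairwise and fully corrective variants admit no rate in terms of $L(x^\star)$, whatever their stepsizes. Methods that evaluate subgradients only at feasible points have optimal rate $L(x^\star)D^2/\sqrt T$. We also determine the complexity when curvature is bounded only in a small ball, and we obtain linear convergence when the feasible set is curved at the solution.

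## 1 Introduction

We study the problem

$$f^\star:=\min_{x\in\mathcal X}f(x),\tag{1}$$

and write $x^\star$ for a minimizer. The feasible set is accessed through a linear minimization oracle (LMO), which maps $\lambda\in\mathbb R^n$ to an atom in $\arg\min_{v\in\mathcal A}\lambda^\top v$. The objective is accessed through a first-order oracle, which returns a value and a subgradient.

**Assumption 1 (Dictionary).** $\mathcal X=\operatorname{conv}(\mathcal A)$, where $\mathcal A\subset\mathbb R^n$ is compact and has diameter at most a known number $D>0$.

**Assumption 2 (Convex objective).** $f:\mathbb R^n\to\mathbb R$ is convex.

If $\nabla f$ is $L$-Lipschitz, the Frank-Wolfe method [4] has error $O(LD^2/T)$ after $T$ iterations. This is optimal for LMO-based methods in high dimension [9, 10]. The global constant $L$ is often very pessimistic. Giang-Tran, Shafiee and Ho-Nguyen [6] therefore compute stepsizes from the estimator

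$$\ell(x,y)=\frac{2\,|f(y)-f(x)-\nabla f(x)^\top(y-x)|}{\|y-x\|^2}.$$

Their auto-conditioned methods need no knowledge of $L$, but the resulting bounds still contain it.

We ask how local the constant in the bound itself can be. Define the *curvature at $x$* by

$$L(x):=\sup_{u\ne0}\frac{f(x+u)+f(x-u)-2f(x)}{\|u\|^2}.\tag{2}$$

For smooth $f$ we have $L(x)\le\sup_y\ell(x,y)\le L$. The value $L(x)$ can be small even when $f$ has kinks elsewhere.

Maurey's sampling argument [21] suggests a target. Write $x\in\mathcal X$ as the mean of a random atom and average $T$ independent copies. The expected objective value is at most $f(x)+L(x)D^2/T$. A good $T$-sparse solution thus exists whenever one nearly optimal point has small curvature. The argument needs that point as input, and an algorithm searching for it may have to cross regions of unbounded curvature. We show that the bound is nevertheless attainable, up to an absolute constant.

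Our contributions are the following.

- ⋄ We give a method with no parameter other than $D$. After $T$ calls to each oracle, its output $\hat x_T\in\mathcal X$ satisfies
$$f(\hat x_T)-f^\star\le C\inf_{x\in\mathcal X}\Big\{f(x)-f^\star+\frac{L(x)D^2}{T}\Big\},\tag{3}$$
where $C$ is an absolute constant. The method also certifies this accuracy (Theorem 1 and Corollary 1).

- ⋄ If curvature is controlled only in a ball around one nearly optimal point, the rest of the objective enters the complexity only logarithmically. We find the exact order of this dependence (Theorems 2 and 6).

- ⋄ If $\mathcal X$ is curved at $x^\star$, we obtain the classical linear rate with both curvatures measured at $x^\star$ alone (Theorem 3).

- ⋄ We show that neither better stepsizes nor better use of feasible subgradients can give (3) (Theorems 4 and 5). The worst-case errors in terms of $L(x^\star)$ are as follows.

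| Class of methods | Best possible error |
|---|---|
| LMO called at the current gradient, any stepsizes | no rate |
| Subgradients evaluated only in $\mathcal X$ | $\Theta(L(x^\star)D^2/\sqrt T)$ |
| Subgradients evaluated anywhere | $\Theta(L(x^\star)D^2/T)$ |

These are complexity results. The absolute constants are large, and we make no claim about practical performance.

### 1.1 Related Works

**Auto-Conditioned Methods.** Line search-free stepsizes based on local curvature were developed for gradient methods in [14, 15] and brought to Frank-Wolfe variants in [6]. Other adaptive projection-free schemes use backtracking [20], accumulated estimates [24], or gradient sliding [22]. Their guarantees involve a global constant or the curvatures met along the run. Analyses without a Lipschitz gradient, such as [25], exploit global structure like self-concordance.

**Growth at the Minimizer.** For unconstrained or projection-based methods, rates depending only on the growth of $f-f^\star$ around a minimizer are known [7, 8, 19]. We borrow the normalization of subgradients from this literature. At a constrained solution with nonzero gradient, $f-f^\star$ grows linearly, so such bounds give only $T^{-1/2}$. Definition (2) discards the linear term, which our method must learn.

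**Nonsmooth Projection-Free Methods.** Frank-Wolfe can fail on nonsmooth problems [18]. For $M$-Lipschitz objectives, the optimal rate $O(MD/\sqrt T)$ is attained in [1, 23]; see [10] for the lower bound. Our inner loop is a normalized version of the primal-dual iteration of Asgari and Neely [1]. On its own it produces a feasible point at distance $O(D/\sqrt T)$ from a good infeasible point. Near a kink, this distance costs order $T^{-1/2}$ in objective value. Our analysis shows that curvature at one point lets us both locate the optimal multiplier and cancel this distance cheaply.

**Approximate Carathéodory Bounds.** Algorithmic versions of Maurey's argument for a *given* point appear in [3, 16]. Our cancellation step is inspired by the repeated approximation of residuals used in [16] for interior points. The outer loop halves a certified gap, as bundle-level methods do [11]. To our knowledge, no earlier projection-free method satisfies (3), even with $x=x^\star$.

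### 1.2 Notation and Outline

The norm $\|\cdot\|$ is Euclidean, and $O(\cdot)$ hides only absolute constants. Section 2 presents the method and analyzes its two subroutines. Section 3 proves the general guarantees, Section 4 the linear rate, and Section 5 the lower bounds. Assumptions 1 and 2 hold throughout.

## 2 Proposed Framework

Algorithm 1 maintains a feasible point $x_k$, a lower bound $b_k\le f^\star$, and a resolution $m_k$. The resolution plays the role of a curvature estimate. It doubles whenever a round fails to halve the gap.

> **Algorithm 1 (outer loop).**
> Choose $x_{-1}\in\mathcal A$ and $g_{-1}\in\partial f(x_{-1})$.
> Set $x_0=\mathrm{LMO}(g_{-1})$, $\;b_0=f(x_{-1})+g_{-1}^\top(x_0-x_{-1})$, and $m_0=1$.
> For $k=0,1,2,\dots$:
> 1. Set $\Delta_k=f(x_k)-b_k$ and $\varepsilon_k=\Delta_k/280$. Stop if $\Delta_k=0$.
> 2. Compute $(x,b)=\mathtt{Cycle}\big(x_k,\varepsilon_k,(2jD/m_k)_{j=1}^{m_k}\big)$.
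> 3. Let $x_{k+1}$ be the better of $x_k$ and $x$, and set $b_{k+1}=\max\{b_k,b\}$.
> 4. If $f(x_{k+1})-b_{k+1}\le\Delta_k/2$, call the round *successful* and set $m_{k+1}=m_k$. Otherwise set $m_{k+1}=2m_k$.

A cycle sweeps twice through a list of radii. The first sweep goes from coarse to fine and estimates the optimal multiplier. The second goes from fine to coarse. It builds a feasible point $x$ and an auxiliary point $y$, and repeatedly cancels their difference.

> **Algorithm 2:** $\mathtt{Cycle}(x_0,\varepsilon,(r_j)_{j=1}^J)$.
> Set $N_j=\lceil(160D/r_j)^2\rceil$, $\;\Lambda_j=2^j\varepsilon\sqrt{N_j}/D$, and $\theta_j=4^{1-j}$.
> Choose $\lambda\in\partial f(x_0)$ and set $x=y=x_0$.
> 1. For $j=J,J-1,\dots,2$: run $\mathtt{Pass}(x_0,\lambda,0,D,\Lambda_j,N_j)$ and set $\lambda\leftarrow\bar g$.
> 2. For $j=1,\dots,J$: set $e=\frac{1-\theta_j}{\theta_j}(x-y)$, run $\mathtt{Pass}(x_0,\lambda,e,D,\Lambda_j,N_j)$, and set
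> $$(x,y)\leftarrow(1-\theta_j)(x,y)+\theta_j(\bar v,\bar y).$$
> When $j=1$, also compute $b=\min_{u\in\mathcal X}\underline f(u)$ with one LMO call.
> 3. Return $(x,b)$.

A pass takes primal-dual steps on the Lagrangian $f(z+e)+\lambda^\top(v-z)$. Each step calls each oracle once. Subgradients may be evaluated outside $\mathcal X$, and Theorem 5 shows that this is necessary.

> **Algorithm 3:** $\mathtt{Pass}(z_1,\lambda_1,e,R,\Lambda,N)$.
> For $t=1,\dots,N$, set $y_t=z_t+e$, choose $g_t\in\partial f(y_t)$, set $v_t=\mathrm{LMO}(\lambda_t)$, and compute
> $$w_t=\frac1{\max\{1,\ \|g_t-\lambda_t\|/\Lambda,\ \|v_t-z_t\|/R\}},$$
> $$z_{t+1}=z_t-\frac{w_tR}{\Lambda\sqrt N}(g_t-\lambda_t),\qquad \lambda_{t+1}=\lambda_t+\frac{w_t\Lambda}{R\sqrt N}(v_t-z_t).$$
> With $W=\sum_tw_t$, return $(\bar v,\bar y,\bar g)=W^{-1}\sum_tw_t(v_t,y_t,g_t)$ and the affine function
> $$\underline f(u)=W^{-1}\sum_tw_t\big(f(y_t)+g_t^\top(u-y_t)\big).$$

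Since $\underline f\le f$, every cycle returns $x\in\mathcal X$ and $b\le f^\star$, whatever its parameters. The method stores a constant number of vectors.

The analysis uses the following measure of curvature at scale $r$.

**Definition 1.** For $x\in\mathcal X$ and $r\ge0$, let

$$\omega_x(r):=\max_{\|u\|\le r}\frac{f(x+u)+f(x-u)}2-f^\star,\qquad \omega(r):=\min_{x\in\mathcal X}\omega_x(r).$$

The minimum is attained by continuity and compactness, and the minimizing point may depend on $r$. The function $\omega$ is nonnegative and nondecreasing, and $\omega(r)\to0$ as $r\to0$. By (2),

$$\omega(r)\le\omega_x(r)\le f(x)-f^\star+\tfrac12L(x)r^2\qquad\text{for all }x\in\mathcal X.\tag{4}$$

By optimality of $x^\star$, there is $g^\star\in\partial f(x^\star)$ with $g^{\star\top}(v-x^\star)\ge0$ for all $v\in\mathcal X$. Fix such a vector and define

$$\Phi(y,v):=f(y)-f^\star+g^{\star\top}(v-y),\qquad G:=\sup\{\|g-g^\star\|:x\in\mathcal X,\ g\in\partial f(x)\}.$$

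The function $\Phi$ is jointly convex. The subgradient inequality at $x^\star$ gives

$$\Phi(y,v)\ge g^{\star\top}(v-x^\star)\ge0\qquad\text{for all }y\in\mathbb R^n,\ v\in\mathcal X.\tag{5}$$

The first lemma shows that curvature at one point constrains the subgradients everywhere.

**Lemma 1.** *Let $x\in\mathcal X$ and $r\ge0$.*

*(i) If $\|u\|\le r$, then $f(x+u)\le f^\star+g^{\star\top}u+2\omega_x(r)$.*

*(ii) For all $y\in\mathbb R^n$ and $g\in\partial f(y)$,*
$$g^\top(y-x)\ge f(y)-f^\star+r\|g-g^\star\|-2\omega_x(r).$$

*(iii) $G\le2\omega(2D)/D$.*

*Proof of Lemma 1.* By (5), $\Phi(x-u,x)\ge0$, that is, $f(x-u)\ge f^\star-g^{\star\top}u$. Substituting this into $f(x+u)+f(x-u)\le2f^\star+2\omega_x(r)$ gives (i).

For $\|u\|\le r$, convexity and (i) give
$$f(y)+g^\top(x+u-y)\le f^\star+g^{\star\top}u+2\omega_x(r).$$
Maximizing $(g-g^\star)^\top u$ over such $u$ gives (ii).

For (iii), let $x$ attain $\omega(2D)$ and let $y\in\mathcal X$. Subtract $g^{\star\top}(y-x)$ from both sides of (ii) with $r=2D$:
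$$D\|g-g^\star\|\ge(g-g^\star)^\top(y-x)\ge\Phi(y,x)+2D\|g-g^\star\|-2\omega(2D).$$
Since $\Phi(y,x)\ge0$, the claim follows. ∎

### 2.1 Pass Subroutine

The accuracy of a pass is measured by $\delta:=R\Lambda/\sqrt N$.

**Lemma 2.** *Suppose that $x\in\mathcal X$ and $r>0$ satisfy*
$$\|z_1-x\|\le R,\qquad\|\lambda_1-g^\star\|\le\Lambda,\qquad\|e\|\le r/2,\qquad\omega_x(r)\le\delta.$$
*Then Algorithm 3 satisfies*

*(i) $\sum_tw_t\big(\Phi(y_t,v_t)+\frac r2\|g_t-g^\star\|\big)\le4N\delta$;*

*(ii) $N\le3W+\sum_tw_t\big(\|g_t-g^\star\|/\Lambda+\|v_t-x\|/R\big)$;*

*(iii) $\|\bar v-\bar y+e\|\le4R\sqrt N/W$.*

*Proof of Lemma 2.* For any $u\in\mathcal X$, define

$$E_t(u):=\frac{\|z_t-u\|^2}{R^2}+\frac{\|\lambda_t-g^\star\|^2}{\Lambda^2},\qquad B_t(u):=g_t^\top(z_t-u)+g^{\star\top}(v_t-z_t).$$

The choice of $w_t$ ensures $\|z_{t+1}-z_t\|^2\le R^2/N$ and $\|\lambda_{t+1}-\lambda_t\|^2\le\Lambda^2/N$. Expanding the squares and using $R\Lambda\sqrt N=N\delta$, we get

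$$E_{t+1}(u)\le E_t(u)+\frac2N-\frac{2w_t}{N\delta}\Big[(g_t-\lambda_t)^\top(z_t-u)+(g^\star-\lambda_t)^\top(v_t-z_t)\Big].$$

The bracket equals $B_t(u)+\lambda_t^\top(u-v_t)$. The last term is nonnegative because $v_t=\mathrm{LMO}(\lambda_t)$. Hence

$$E_{t+1}(u)\le E_t(u)+\frac2N-\frac{2w_t}{N\delta}B_t(u).\tag{6}$$

Now take $u=x$. Since $z_t=y_t-e$, Lemma 1(ii) gives

$$\begin{aligned}B_t(x)&=g_t^\top(y_t-x)+g^{\star\top}(v_t-y_t)-(g_t-g^\star)^\top e\\&\ge\Phi(y_t,v_t)+\tfrac r2\|g_t-g^\star\|-2\delta.\end{aligned}$$

Sum (6), using $E_1(x)\le2$ and $w_s\le1$. For every $t\le N$,

$$E_{t+1}(x)+\frac2{N\delta}\sum_{s\le t}w_s\Big(\Phi(y_s,v_s)+\frac r2\|g_s-g^\star\|\Big)\le2+2+4=8.$$

Every term on the left is nonnegative. This proves (i). It also shows that $\|z_t-x\|\le3R$ and $\|\lambda_t-g^\star\|\le3\Lambda$ for all $t\le N+1$.

The triangle inequality now gives $1/w_t\le3+\|g_t-g^\star\|/\Lambda+\|v_t-x\|/R$. Multiplying by $w_t$ and summing proves (ii).

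Finally, the dual updates add up to
$$\lambda_{N+1}-\lambda_1=\frac{\Lambda W}{R\sqrt N}(\bar v-\bar y+e).$$
The left side has norm at most $4\Lambda$, which proves (iii). ∎

We next specialize to the parameters used in a cycle.

**Lemma 3.** *Let $z_1\in\mathcal X$, $R=D$, $r>0$ and $N\ge(160D/r)^2$. Suppose that $\|\lambda_1-g^\star\|\le\Lambda$, $\|e\|\le r/2$ and $\omega(r)\le\delta$. Then*

$$\Phi(\bar y,\bar v)\le20\delta,\qquad\|\bar g-g^\star\|\le\Lambda/4,\qquad\|\bar v-\bar y+e\|\le r/8.$$

*If $e=0$, then also $\min_{u\in\mathcal X}\underline f(u)\ge f^\star-10\delta$.*

*Proof of Lemma 3.* Apply Lemma 2 at a point $x$ attaining $\omega(r)$. Since $\delta\le r\Lambda/160$, part (i) gives
$$\sum_tw_t\|g_t-g^\star\|\le8N\delta/r\le N\Lambda/20.$$
Since $\|v_t-x\|\le D$, part (ii) gives $N\le4W+N/20$. Hence $W\ge N/5$.

The first two claims now follow from Jensen's inequality. Part (iii) gives $\|\bar v-\bar y+e\|\le20D/\sqrt N\le r/8$.

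Let $e=0$ and $u\in\mathcal X$. Then $E_1(u)\le2$, so summing (6) yields $\sum_tw_tB_t(u)\le2N\delta$. Moreover $z_t=y_t$ and $\Phi(y_t,v_t)\ge0$, so
$$B_t(u)\ge f^\star-f(y_t)-g_t^\top(u-y_t).$$
Therefore $f^\star-\underline f(u)\le2N\delta/W\le10\delta$. ∎

### 2.2 Cycle Subroutine

By Lemma 3, a pass can realize any prescribed difference $\bar y-\bar v=e$ of norm at most $r/2$, with error at most $r/8$. Each step of the second sweep therefore uses a quarter of the previous weight to cancel the remaining difference. Later passes carry little weight, so they can be less accurate and shorter.

**Lemma 4.** *Let $x_0\in\mathcal X$ and $\varepsilon>0$. Suppose that the positive radii satisfy $r_j\le r_{j+1}\le2r_j$, and that*

$$\omega(r_j)\le2^j\varepsilon\quad(1\le j\le J),\qquad Gr_J\le160\cdot2^J\varepsilon.\tag{7}$$

*Then Algorithm 2 returns $(x,b)$ with $f(x)-b\le140\varepsilon$.*

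*Proof of Lemma 4.* A pass with index $j$ has $\delta=2^j\varepsilon\ge\omega(r_j)$. The condition on the radii gives $N_{j+1}\le N_j\le4N_{j+1}$, and hence
$$\Lambda_j\le\Lambda_{j+1}\le2\Lambda_j.$$

Consider the first sweep. Initially, (7) gives $\|\lambda-g^\star\|\le G\le160\cdot2^J\varepsilon/r_J\le\Lambda_J$. If $\|\lambda-g^\star\|\le\Lambda_j$ before pass $j$, then Lemma 3 gives $\|\lambda-g^\star\|\le\Lambda_j/4\le\Lambda_{j-1}$ after it. Thus the multiplier used throughout the second sweep satisfies $\|\lambda-g^\star\|\le\Lambda_1\le\Lambda_j$ for all $j$.

Let $(x^j,y^j)$ be the pair after step $j$ of the second sweep. We claim that

$$\|x^j-y^j\|\le\frac{\theta_jr_j}8,\qquad\Phi(y^j,x^j)\le20\varepsilon\sum_{i=1}^j2^i\theta_i.\tag{8}$$

For $j=1$ we have $\theta_1=1$ and $e=0$. Lemma 3 gives (8), together with $b\ge f^\star-20\varepsilon$.

Suppose that (8) holds for $j-1$. The shift at step $j$ satisfies
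$$\|e\|\le\frac{\theta_{j-1}r_{j-1}}{8\theta_j}=\frac{r_{j-1}}2\le\frac{r_j}2,$$
so Lemma 3 applies. By the choice of $e$,
$$x^j-y^j=(1-\theta_j)(x^{j-1}-y^{j-1})+\theta_j(\bar v-\bar y)=\theta_j(e+\bar v-\bar y).$$
This has norm at most $\theta_jr_j/8$. Convexity and nonnegativity of $\Phi$ give
$$\Phi(y^j,x^j)\le\Phi(y^{j-1},x^{j-1})+20\cdot2^j\theta_j\varepsilon.$$
This proves (8).

Since $\sum_i2^i\theta_i\le4$, the final pair has $\Phi(y,x)\le80\varepsilon$. For $g\in\partial f(x)$, convexity, (7) and (8) give

$$\begin{aligned}f(x)-f^\star&\le f(y)+g^\top(x-y)-f^\star\\&=\Phi(y,x)+(g-g^\star)^\top(x-y)\\&\le80\varepsilon+G\theta_Jr_J/8\le80\varepsilon+80\cdot2^{-J}\varepsilon\le120\varepsilon.\end{aligned}$$

Adding $f^\star-b\le20\varepsilon$ completes the proof. ∎

## 3 General Convergence Guarantees

### 3.1 Curvature at one point

Let $\hat x_T$ and $\Delta(T)$ be the point and gap held by Algorithm 1 when it is allowed $T$ calls to each oracle after initialization. We always have $f(\hat x_T)-f^\star\le\Delta(T)$.

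For $\varepsilon>0$, let $m(\varepsilon)$ be the least positive integer $m$ such that

$$\omega(2jD/m)\le2^j\varepsilon\qquad\text{for }j=1,\dots,m.\tag{9}$$

If (9) holds for $m$, it holds for every $m'>m$. Indices $j\le m$ are covered by monotonicity of $\omega$, and indices $j>m$ by $\omega(2D)\le2^m\varepsilon$. The function $m(\cdot)$ is nonincreasing.

It is also finite. Choose $r\in(0,2D]$ with $\omega(r)\le\varepsilon$. Then

$$m(\varepsilon)\le\Big\lceil\frac{2D}r\log_2\Big(2+\frac{\omega(2D)}\varepsilon\Big)\Big\rceil,\tag{10}$$

because for $m$ equal to the right side, each $j$ satisfies either $2jD/m\le r$ or $2^j\varepsilon\ge\omega(2D)$.

**Theorem 1.** *There is an absolute constant $C_1$ with the following property. For every $\varepsilon>0$, Algorithm 1 satisfies $\Delta(T)\le280\varepsilon$ whenever*

$$T\ge C_1\sum_{i\in\mathcal I}m(2^i\varepsilon)^2,\qquad\text{where }\mathcal I:=\{i\in\mathbb Z,\ i\ge0:2^i\varepsilon<\omega(2D)\}.$$

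*Proof of Theorem 1.* In round $k$ we have $N_j=\lceil(80m_k/j)^2\rceil$. Since $\sum_jj^{-2}<\infty$, the round makes $O(m_k^2)$ oracle calls.

We first show that round $k$ is successful if $m_k\ge m(\varepsilon_k)$. The radii $r_j=2jD/m_k$ satisfy $r_j\le r_{j+1}\le2r_j$, and the first part of (7) is (9). With $J=m_k$, Lemma 1(iii) gives
$$Gr_J=2DG\le4\omega(2D)\le4\cdot2^J\varepsilon_k.$$
Lemma 4 therefore yields $\Delta_{k+1}\le140\varepsilon_k=\Delta_k/2$.

So $m_k$ doubles only when $m_k<m(\varepsilon_k)$. Since $\varepsilon_k$ is nonincreasing, induction gives $m_k<2m(\varepsilon_k)$ in every round.

Next we bound the initial gap. For $g_0\in\partial f(x_0)$,
$$\Delta_0\le(g_0-g_{-1})^\top(x_0-x_{-1})\le2GD\le4\omega(2D).$$
Hence $\varepsilon_k\le\omega(2D)$ for all $k$.

It remains to count the calls made in rounds with $\varepsilon_k>\varepsilon$. Each such round has $\varepsilon_k\in(2^i\varepsilon,2^{i+1}\varepsilon]$ for some $i\in\mathcal I$. In particular, if there is such a round, then $0\in\mathcal I$.

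A successful round at least halves $\varepsilon_k$, so each $i$ accounts for at most one successful round. That round costs $O(m(2^i\varepsilon)^2)$ calls. The unsuccessful rounds use distinct powers of two $m_k<m(\varepsilon)$, so together they cost $O(m(\varepsilon)^2)$ calls. Adding these costs proves the theorem. ∎

Our main guarantee follows.

**Corollary 1.** *There is an absolute constant $C$ with the following property. If $h,H\ge0$ and $\omega(r)\le h+Hr^2$ for all $r\in[0,2D]$, then*

$$f(\hat x_T)-f^\star\le\Delta(T)\le C\Big(h+\frac{HD^2}T\Big)\qquad\text{for all }T\ge1.$$

*In particular, Algorithm 1 satisfies (3).*

*Proof of Corollary 1.* Let $\varepsilon>0$ with $\varepsilon\ge2h$, and let $\varepsilon'=2^i\varepsilon$ with $i\in\mathcal I$. Since $j^2\le2(2^j-1)$ for all $j\ge1$, condition (9) holds for $\varepsilon'$ once $m^2\ge8HD^2/\varepsilon'$.

Also $\varepsilon'<\omega(2D)\le\varepsilon'/2+4HD^2$, so $8HD^2/\varepsilon'>1$. Rounding up therefore at most doubles $m$, and $m(\varepsilon')^2\le32HD^2/\varepsilon'$. Summing over $i$ gives
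$$\sum_{i\in\mathcal I}m(2^i\varepsilon)^2\le64HD^2/\varepsilon.$$

Theorem 1 thus applies to every positive $\varepsilon\ge2h+64C_1HD^2/T$, which proves the bound. For (3), use (4) with $h=f(x)-f^\star$ and $H=L(x)/2$. ∎

Since $L(x^\star)\le L$, the lower bound for smooth objectives [9, 10] shows that the rate $L(x^\star)D^2/T$ is optimal. The same algorithm covers the following nonsmooth cases without tuning.

**Lipschitz and Hölder objectives.** Suppose $\omega(r)\le Mr^q$ with $q\in[1,2]$. Use $r^q\le s^q+s^{q-2}r^2$ with $s=D/\sqrt T$. The error is then $O(MD^qT^{-q/2})$. The case $q=1$ recovers the rate of [1, 23].

**Eigenvalue optimization.** Let $f(x)=\lambda_{\max}(S(x))$, where $S$ is an affine symmetric matrix function with $\|S(x+u)-S(x)\|_{\rm op}\le B\|u\|$. Suppose $S(x^\star)$ has top eigenvector $p$ and eigengap $\gamma>0$, and write $E=S(x^\star+u)-S(x^\star)$. A unit vector $p'$ whose angle with $p$ has sine $s$ satisfies
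$$p'^\top S(x^\star+u)p'\le f^\star-\gamma s^2+p^\top Ep+2s\|E\|_{\rm op}.$$
Maximizing over $s$ and adding the bounds for $\pm u$ gives $L(x^\star)\le2B^2/\gamma$. The error is $O(B^2D^2/(\gamma T))$, regardless of eigenvalue crossings elsewhere.

**Least absolute deviations.** Let $f$ be an average of terms $|a_i^\top x-\beta_i|$ with $\|a_i\|\le1$. Suppose that, for each $r$, at most a fraction $\pi+Br$ of the residuals at $x^\star$ lie in $[-r,r]$. Only those terms contribute to $\omega_{x^\star}(r)$, so $\omega(r)\le\pi r+Br^2$. The error is $O(\pi D/\sqrt T+BD^2/T)$.

### 3.2 Curvature in a small ball

The supremum in (2) includes long displacements $u$. We now assume control at a single radius only.

**Theorem 2.** *Let $r\in(0,2D]$ and $\varepsilon>0$ satisfy $\omega(r)\le\varepsilon$.*

*(i) Algorithm 1 reaches gap $280\varepsilon$ within $O\big(\frac{D^2}{r^2}\log^3(2+\omega(2D)/\varepsilon)\big)$ oracle calls.*

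*(ii) Given $r$, $\varepsilon$ and a bound $\bar G\ge G$, one run of Algorithm 2 reaches gap $140\varepsilon$ within $O\big(\frac{D^2}{r^2}\log(2+\bar Gr/\varepsilon)\big)$ oracle calls.*

*Proof of Theorem 2.* For (i), the sum in Theorem 1 has $O(\log(2+\omega(2D)/\varepsilon))$ terms. Each is at most $m(\varepsilon)^2$, which is bounded by (10).

For (ii), take $J=\lceil\log_2(2+\bar Gr/\varepsilon)\rceil$ and $r_1=\dots=r_J=r$. Then (7) holds, so Lemma 4 applies. The cycle runs fewer than $2J$ passes, each of length $O(D^2/r^2)$. ∎

For example, suppose $\nabla f$ is $H$-Lipschitz only on the ball of radius $\sqrt{\varepsilon/H}\le2D$ around $x^\star$. Then accuracy $O(\varepsilon)$ costs $HD^2/\varepsilon$ calls, up to logarithmic factors, from any starting atom. Theorem 6 shows that the logarithm in (ii) cannot be removed.

## 4 Acceleration under Curvature of the Feasible Set

Frank-Wolfe converges linearly on strongly convex sets when the gradient is Lipschitz and bounded away from zero [5, 13]. The same holds for the auto-conditioned version [6]. We need these properties only at the solution.

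**Assumption 3 (Domain curved at the solution).** There is $\sigma>0$ such that $g^{\star\top}(v-x^\star)\ge\sigma\|v-x^\star\|^2$ for all $v\in\mathcal X$.

If $\mathcal X$ is $\alpha$-strongly convex in the sense of [6] and $g^\star\neq0$, this holds with $\sigma=\alpha\|g^\star\|/2$. Unlike Algorithm 1, the following scheme takes the curvature constants as input.

**Theorem 3.** *Suppose that Assumption 3 holds and $\max\{L(x^\star),\sigma\}\le H<\infty$. Set*
$$N=\lceil48^4H/\sigma\rceil,\qquad\Lambda_i=2^{2-i}HD,\qquad R_i=\Lambda_i/\sqrt{H\sigma}.$$
*Start from $x_0\in\mathcal X$ and $\mu_0\in\partial f(x_0)$. Let $(x_{i+1},\mu_{i+1})$ be the output $(\bar v,\bar g)$ of $\mathtt{Pass}(x_i,\mu_i,0,R_i,\Lambda_i,N)$. Then*

$$f(x_{i+1})-f^\star\le\frac{16H^2D^2}{\sigma}\,4^{-i}\qquad\text{for all }i\ge0.$$

The error bound thus shrinks by a constant factor every $O(H/\sigma)$ oracle calls.

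*Proof of Theorem 3.* We show by induction that $\|x_i-x^\star\|\le R_i$ and $\|\mu_i-g^\star\|\le\Lambda_i$. For $i=0$ we have $R_0\ge D$, while Lemma 1(iii) and (4) give $G\le4HD=\Lambda_0$.

Assume the claim for $i$, and drop the index from $R_i$ and $\Lambda_i$. Define $\eta>0$ by $\delta=\eta^2\sigma R^2$. Then $\eta^4=H/(\sigma N)$, so $\eta\le1/48$.

By (4), Lemma 2 applies with $x=x^\star$ and $r=\sqrt{2\delta/H}$. By (5) and Assumption 3, $\Phi(y_t,v_t)\ge\sigma\|v_t-x^\star\|^2$. Lemma 2(i), Cauchy–Schwarz and $W\le N$ therefore give

$$\sum_tw_t\|g_t-g^\star\|\le\frac{8N\delta}r\le6\eta N\Lambda,\qquad\sum_tw_t\|v_t-x^\star\|\le\sqrt{\frac{4N^2\delta}\sigma}=2\eta NR.$$

Lemma 2(ii) gives $N\le3W+8\eta N$, so $W\ge N/4$. Hence
$$\|\bar g-g^\star\|\le24\eta\Lambda\le\Lambda/2,\qquad\|\bar v-x^\star\|\le8\eta R\le R/2.$$
This completes the induction.

Finally, (5) and Lemma 2(i) give $g^{\star\top}(\bar v-x^\star)\le\Phi(\bar y,\bar v)\le16\delta$. By Lemma 1(i) at $x^\star$,
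$$f(\bar v)-f^\star\le16\delta+H\|\bar v-x^\star\|^2\le HR^2,$$
which is the stated bound. ∎

## 5 Lower Bounds

### 5.1 Frank-Wolfe methods with arbitrary stepsizes

Call a method *Frank-Wolfe-type* if it has two properties. Its iterates lie in the convex hull of the initial atom and the earlier LMO answers. Each LMO call is made at the gradient of $f$ at a point of that hull.

This class contains the closed-loop, pairwise and away-step methods of [6]. It also contains their variants with any other stepsizes, and fully corrective Frank-Wolfe; see [2] for these methods. The next result develops the failure mechanism of [18] into a smooth instance for the whole class.

**Theorem 4.** *For every $T\ge1$ there are a finite dictionary of diameter at most $6$, an initial atom, and a convex $f$ with Lipschitz gradient and $L(x^\star)\le2$, such that every Frank-Wolfe-type method has error at least $1/2$ after $T$ LMO calls.*

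*Proof of Theorem 4.* Choose a finite set $Z$ in the ball of radius $3$ in $\mathbb R^{T+1}$ with two properties: its convex hull contains the ball of radius $2$, and any $T+1$ of its points are linearly independent. A generic perturbation of a fine net of the sphere of radius $5/2$ has both. By independence and finiteness, there is $\tau>0$ such that every convex combination of at most $T+1$ points of $Z$ has norm at least $\tau$.

Write points as $(s,z)\in\mathbb R\times\mathbb R^{T+1}$. Let $\mathcal A=(\{0\}\times Z)\cup\{(1,0)\}$, and start in $\{0\}\times Z$. Define $f=\chi\circ F$, where

$$F(s,z)=1-s+\sqrt{\|z\|^2+\tau^2}-\tau,\qquad\chi(a)=\int_0^a\min\{1,\max\{t,0\}\}\,dt.$$

The function $f$ is convex and nonnegative, and it vanishes at $x^\star=(1,0)$. Its gradient is Lipschitz, because $\chi'$ and $\nabla F$ are bounded and Lipschitz. Since $F$ is $\sqrt2$-Lipschitz and $F(x^\star)=0$, we have $f(x^\star+u)\le\|u\|^2$. Thus $L(x^\star)\le2$.

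Let $(0,z)$ be a convex combination of at most $T+1$ atoms from $\{0\}\times Z$. There $F\ge1$, so $f\ge1/2$ and
$$\nabla f=(-1,\zeta),\qquad\zeta=\frac z{\sqrt{\|z\|^2+\tau^2}},\qquad\|\zeta\|\ge\frac1{\sqrt2}.$$
Some atom of $\{0\}\times Z$ has inner product at most $-2\|\zeta\|\le-\sqrt2$ with this gradient, whereas $x^\star$ has inner product $-1$. By induction, none of the first $T$ LMO calls returns $x^\star$. All iterates therefore have $f\ge1/2$. ∎

### 5.2 General oracle methods

We now consider arbitrary deterministic methods. A method receives an initial atom, makes at most $Q$ oracle calls in total, and must output a point of $\mathcal X$. The oracles may return any valid subgradient and any minimizing atom. The number $Q$ is arbitrary and affects only the dimension of the hard instance. The lower bounds count LMO calls alone.

A method has *feasible queries* if it calls the first-order oracle only at points of $\mathcal X$. This includes conditional gradient sliding [12] and Frank-Wolfe methods that average gradients.

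**Theorem 5.** *(i) Let $T\ge1$, and let $n$ be sufficiently large in terms of $T$ and $Q$. For every method with feasible queries and at most $T$ LMO calls, there is an instance with $D=\sqrt3$ and $L(x^\star)\le2$ on which its error is at least $1/(2\sqrt T+2)$.*

*(ii) Given $H\ge L(x^\star)$ and $0<\varepsilon\le HD^2$, a method with feasible queries reaches error $3\varepsilon$ in $O((HD^2/\varepsilon)^2)$ calls.*

**Theorem 6.** *Let $1\le k\le m$ be integers, let $r=1/(4\sqrt m)$, and let $n\ge k(m+1)+Q+1$. For every method with fewer than $km$ LMO calls, there is an instance with*
$$D=\sqrt3,\qquad\omega(r)=0,\qquad Gr\le2^{k-1}$$
*on which its error is at least $1$.*

In Theorem 6 we have $D^2/r^2=48m$. Theorem 2(ii) with $\varepsilon=1/141$ reaches error below $1$ on such instances in $O(km)$ calls. That bound is therefore optimal up to a constant whenever its logarithm is $O(D^2/r^2)$.

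Both lower bounds use the same dictionary. Fix $k\le m$, let $\rho=1/\sqrt m$, and take an ordered orthonormal frame

$$q_{1,1},\dots,q_{1,m},\,p_1,\ \ q_{2,1},\dots,q_{2,m},\,p_2,\ \ \dots,\ \ q_{k,1},\dots,q_{k,m},\,p_k.$$

The atoms are

$$a_{j,i}=q_{j,i}+\rho\sum_{l<j}p_l\quad(1\le j\le k,\ 1\le i\le m),\qquad a^\star=\rho\sum_{l\le k}p_l.$$

Their squared distances are at most $2+k\rho^2\le3$. We call $j$ the *group* of $a_{j,i}$.

List the $a_{j,i}$ lexicographically as $a_1,\dots,a_{km}$, and set $a_{km+1}=a^\star$. The initial atom is $a_1$. If $a_t=a_{j,i}$, let $V_t$ be the span of the frame up to and including $q_{j,i}$. Call a vector *$t$-supported* if it is orthogonal to all later frame vectors.

The next lemma is a resisting-oracle argument in the style of [17].

**Lemma 5.** *Let $f$ be a fixed convex function of the frame coordinates. Suppose that, for every $t\le km$, it has a subgradient in $V_t$ at each $t$-supported point. For methods with feasible queries, suppose this only at $t$-supported points of $\mathcal X$. If $n\ge k(m+1)+Q+1$ and the method makes fewer than $km$ LMO calls, then the frame and the oracle answers can be chosen so that its output lies in $\operatorname{conv}\{a_1,\dots,a_{km}\}$.*

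*Proof of Lemma 5.* Let $a_t=a_{j,i}$. We use two facts.

First, if $\lambda$ is $t$-supported, then $\lambda^\top a_s=\rho\sum_{l<j}\lambda^\top p_l$ for every $s>t$. Hence the first atom minimizing $\lambda^\top a$ is among $a_1,\dots,a_{t+1}$.

Second, a $t$-supported point lies in $\mathcal X$ if and only if it lies in $\operatorname{conv}\{a_1,\dots,a_t\}$. Indeed, all atoms have nonnegative frame coordinates, and each later atom has a positive coordinate outside $V_t$.

We now fix the frame during the run. Start with $t=1$ and only $q_{1,1}$ fixed. At each LMO call, fix the additional frame vectors of $V_{t+1}$ so that they are orthogonal to the earlier frame vectors and to all queries so far, including the current one. Return the first minimizing atom and increase $t$ by one. When the method stops, choose the remaining frame vectors in the same way, and also orthogonal to its output. The dimension is large enough for these choices.

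Every query is then $t$-supported for the value of $t$ at which it is made. By the first fact, each LMO answer involves only fixed vectors and is valid for the final instance. The same holds for the first-order answers, by hypothesis.

A method with feasible queries never queries the first-order oracle outside $\operatorname{conv}\{a_1,\dots,a_t\}$. If it did, completing the frame at that moment would make the query infeasible, by the second fact.

At termination $t\le km$, and the output is feasible and $t$-supported. The second fact completes the proof. ∎

*Proof of Theorem 5.* For (i), take $k=m=\lfloor\sqrt T\rfloor+1$, so that $T<km$. Let $P_j$ be the orthogonal projection onto the span of $q_{j,1},\dots,q_{j,m}$, and let $P_{k+1}=0$. Define

$$F_0(y)=\|P_1y\|,\qquad F_l(y)=\rho-p_l^\top y+\|P_{l+1}y\|\quad(1\le l\le k).$$

Let $F=\max_{0\le l\le k}F_l$ and $f=F^2/2$. The function $F$ is convex, nonnegative and $\sqrt2$-Lipschitz, and $F(a^\star)=0$. Hence $f$ is convex, $x^\star=a^\star$ is a minimizer, and $L(x^\star)\le2$.

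Let $y$ be a convex combination of $a_1,\dots,a_t$ with $t\le km$. Let $j$ be the last group that receives positive weight, and let $\theta$ be its total weight. Cauchy–Schwarz gives $\|P_jy\|\ge\theta/\sqrt m=\rho\theta$. If $j>1$, then $p_{j-1}^\top y=\rho\theta$, and if $j=1$, then $\theta=1$. In both cases,

$$F_{j-1}(y)\ge\rho=F_l(y)\qquad\text{for all }l\ge j.$$

So the maximum defining $F(y)$ is attained at some $l<j$. The vector
$$F(y)\Big(-p_l+\frac{P_{l+1}y}{\|P_{l+1}y\|}\Big),$$
with the conventions $p_0=0$ and $0/0=0$, is then a subgradient of $f$ at $y$ that lies in $V_t$. Thus Lemma 5 applies. At the output, the same inequality gives
$$f\ge\frac{\rho^2}2=\frac1{2m}\ge\frac1{2\sqrt T+2}.$$

For (ii), we use projected subgradient steps computed approximately by Frank-Wolfe, as in [12]. Given $x_t\in\mathcal X$ and $g_t\in\partial f(x_t)$, find $x_{t+1}\in\mathcal X$ with

$$\big(g_t+2H(x_{t+1}-x_t)\big)^\top(x_{t+1}-u)\le\varepsilon\qquad\text{for all }u\in\mathcal X.\tag{11}$$

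On a convex function with $M$-Lipschitz gradient, Frank-Wolfe reaches Frank-Wolfe gap $\varepsilon$ in $O(1+MD^2/\varepsilon)$ LMO calls [9, Theorem 2]. Applied to $g_t^\top x+H\|x-x_t\|^2$, it achieves (11) in $O(HD^2/\varepsilon)$ calls.

Lemma 1(ii) with $x=x^\star$ and $r=\|g_t-g^\star\|/(2H)$ gives
$$f(x_t)-f^\star\le g_t^\top(x_t-x^\star)-\frac{\|g_t-g^\star\|^2}{4H}.$$
Using this, then Young's inequality, and then (11) with $u=x^\star$, we obtain

$$\begin{aligned}\Phi(x_t,x_{t+1})&\le g_t^\top(x_{t+1}-x^\star)+(g_t-g^\star)^\top(x_t-x_{t+1})-\frac{\|g_t-g^\star\|^2}{4H}\\&\le g_t^\top(x_{t+1}-x^\star)+H\|x_{t+1}-x_t\|^2\\&\le\varepsilon+H\|x_t-x^\star\|^2-H\|x_{t+1}-x^\star\|^2.\end{aligned}$$

Sum over $t=0,\dots,K-1$. The left sides add up to $\Phi(x_0,x_K)+\sum_{t=1}^{K-1}(f(x_t)-f^\star)$, and $\Phi(x_0,x_K)\ge0$. The best iterate therefore has error at most $(K\varepsilon+HD^2)/(K-1)$. For $K=\lceil HD^2/\varepsilon\rceil+1$, this is at most $3\varepsilon$. ∎

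*Proof of Theorem 6.* Define

$$c=\sum_{j=1}^k2^j\Big(\sum_{i=1}^mq_{j,i}-\frac{p_j}\rho\Big).$$

Let $c^{(s)}$ be the projection of $c$ onto the first $s$ frame vectors, and set

$$f(y)=\max\Big\{0,\ \max_{1\le s\le k(m+1)}c^{(s)\top}y-1\Big\}.$$

At a $t$-supported point, all truncations extending beyond $V_t$ give the same value as the truncation to $V_t$. Hence $f$ has a subgradient in $V_t$ there, and Lemma 5 applies. Since
$$c^\top a_{j,i}=2^j-\sum_{l=1}^{j-1}2^l=2,$$
the output has $f\ge1$.

It remains to check the parameters. Suppose the $s$-th frame vector is $p_j$ or one of the $q_{j,i}$. Then

$$c^{(s)\top}a^\star-1\le1-2^j\le-2^{j-1},\qquad\|c^{(s)}\|\le\Big(2m\sum_{l=1}^j4^l\Big)^{1/2}\le2^{j+1}\sqrt m.$$

So $f$ vanishes on the ball of radius $r=1/(4\sqrt m)$ around $a^\star$. Consequently $x^\star=a^\star$ is a minimizer, $f^\star=0$, $g^\star=0$ and $\omega(r)=0$. Every subgradient has norm at most $2^{k+1}\sqrt m$, which gives $Gr\le2^{k-1}$. ∎
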